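# Finding a Needle in Any Haystack: Reliable Detection without Knowing the Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A target is drawn uniformly from an arbitrary family of labelings of a finite set and is observed through independent noise on a finite alphabet. Let $e$ be the error probability of maximum likelihood when the noise distributions are known. We show that the plug-in estimator, which does not know them, errs with probability at most $Ce^c$, apart from an unavoidable confusion between the names of the labels. Under bounded likelihood ratios and two balance conditions, the constants depend neither on the family nor on its size. Reliable detection therefore has the same threshold with known and unknown distributions, and universal decoding needs no random coding. We also compare the two errors inside the transition, and we treat continuous observations.

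**Keywords:** reliable detection, phase transition, universal decoding, maximum mutual information, Hellinger distance.

## 1 Introduction

Jedynak and Karakos (2006) studied the search for one iid sequence of length $N$ with probability mass function (pmf) $p_1$ among $M$ sequences with pmf $p_0$. They were prompted by the abrupt failure of the road tracker of Geman and Jedynak (1996), which had been analyzed by Yuille and Coughlan (2000). They found a phase transition at $\log M\approx ND(p_1,p_0)$, where $D$ is the Kullback-Leibler divergence, and showed that it does not move when $p_0$ and $p_1$ are unknown. Their candidates are disjoint. Roads, communities and codewords overlap, and locating the transition for such families is difficult even with known distributions; see Hou and Liu (2026). We ask whether there is any family for which knowing the distributions moves the transition.

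Earlier answers rely on the structure of the family. Li et al. (2014) obtained error exponents for disjoint sequences, and Abbe and Sandon (2015) treated block models. In information theory the question is that of universal decoding, and the plug-in estimator is the maximum mutual information decoder of Goppa (1975). Its optimality, and that of related decoders, is known for codes drawn from random ensembles or extracted from them; see Csiszár and Körner (1981), Feder and Lapidoth (1998), Tamir and Merhav (2022), and Elkayam and Feder (2026). As Li et al. point out, such results do not apply when the problem dictates the code. We know of no earlier comparison that holds for an arbitrary family.

This paper gives one. First, we bound the error of the plug-in estimator by a fixed power of the error of maximum likelihood, without computing either. Second, we show that the two error curves agree up to a small shift, even where they are far from zero. Third, we extend the comparison to unknown distributions on $\mathbb R^m$.

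Let $V$ be a set of $n$ *sites*. A *word* gives each site a label in $\{0,\dots,r-1\}$, where $r\ge2$. A *haystack* is any set $\mathcal C$ of $M\ge2$ words. The *target* $T$ is uniform on $\mathcal C$. Given $T=t$, the observations $X_v$, $v\in V$, are independent, take values in an alphabet of $k$ letters, and have pmfs $p_{t_v}$. We write $p=(p_0,\dots,p_{r-1})$ and

$$H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2,\qquad h=\max_{a,b}H(p_a,p_b).$$

We assume that $h>0$ and that, for some $N\geq 1$ and $K\ge2$:

- **(A1)** Every word has at most $N$ nonzero labels and uses each label at least $N/K$ times.
- **(A2)** $p_a(y)\le Kp_b(y)$ for all labels $a,b$ and all letters $y$.
- **(A3)** $H(p_a,p_b)\ge h/K$ whenever $a\ne b$.

In the main example, $r=2$ and the words are the indicators of any collection of $N$-subsets of $V$, with $N\le n/3$. Then (A1) and (A3) hold automatically. The number $n$ may be arbitrarily large compared with $N$, and $h$ and the probabilities $p_a(y)$ may be arbitrarily small.

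We put $\rho=h\sqrt N$ and write $d$ for the Hamming distance. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $r,k,K$ and may change from line to line.

## 2 Known distributions

The likelihood of a word $t$ is $P_t(x)=\prod_vp_{t_v}(x_v)$. The maximum likelihood estimator (mle) and its error are

$$\hat t(x)=\arg\max_{t\in\mathcal C}P_t(x),\qquad e(p)=\mathbb P(\hat t(X)\ne T). \tag{1}$$

Ties are broken by any fixed rule. No estimator has a smaller error.

To raise the clutter level, replace each observation, independently with probability $\varepsilon$, by a fresh draw from $p_0$. This changes $p$ into $p^\varepsilon$, where

$$p_a^\varepsilon=(1-\varepsilon)p_a+\varepsilon p_0 .$$

We need only the following elementary facts about the size of $e(p)$.

**Theorem 1** *For $0\le\varepsilon\le1$,*

$$\tfrac14\exp(-C\rho^2)\le e(p)\le e(p^\varepsilon)\le\sqrt{e(p)}\,\exp(C\varepsilon^2\rho^2). \tag{2}$$

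Thus a target that can be found reliably can still be found after a random fraction $1/\rho$ of the data has been discarded. All proofs are in Section 6.

## 3 Unknown distributions

For a word $s$, let $\hat p^s_a$ be the empirical pmf of the observations at the sites where $s_v=a$. The *reward* of $s$ is

$$\hat L(s)=\prod_v\hat p^s_{s_v}(x_v)=\max_q\prod_vq_{s_v}(x_v), \tag{3}$$

where $q$ ranges over all $r$-tuples of pmfs. The plug-in estimator $\tilde t(x)$ is a word of $\mathcal C$ with the largest reward. Equivalently, it maximizes the empirical mutual information with $x$. It can be computed by running the mle for each of the at most $(n+1)^{rk}$ possible values of $\hat p^s$. For disjoint sequences it is the generalized likelihood test of Li et al. (2014), a close relative of the estimators of Jedynak and Karakos.

One ambiguity cannot be removed: permuting the labels and the pmfs together leaves the law of $X$ unchanged. We call $s$ a *mirror* of $t$ if

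$$d(s,\tau t)\le N/(4K)$$

for some permutation $\tau$ of the labels other than the identity. In the main example there are no mirrors in $\mathcal C$, since $d(s,\tau t)\ge n-2N\ge N$.

A word $s\in\mathcal C$ is a *rival* of $t$ if $s\ne t$, $s$ is not a mirror of $t$, and $\hat L(s)\ge\hat L(t)$. Let $\tilde e(p)$ be the probability that the target has a rival. Our main result is the following.

**Theorem 2** *For every haystack and every $p$ satisfying (A1)–(A3),*

$$\tilde e(p)\le C\,e(p)^c. \tag{4}$$

**Corollary 1** *With probability at least $1-Ce(p)^c$:*

1. *If no word of $\mathcal C$ is a mirror of another, then $\tilde t=T$.*
2. *If $\mathcal C$ is invariant under permutations of the labels, then $\tilde t$ equals $T$ up to such a permutation.*
3. *For any $\mathcal C$, the target belongs to a list of at most $r!$ words. The list contains, for each permutation $\tau$, a word of largest reward among the words of $\mathcal C$ within distance $N/(4K)$ of $\tau\tilde t$, if there are any.*

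Consider any sequence of problems without mirrors, with $r,k,K$ fixed and with $\mathcal C$ and $p$ varying freely. Then *the plug-in estimator is consistent if and only if the mle is*. No margin from the threshold and no rate of convergence are required. Polynomial and exponential decay of the error are preserved. Comparing a universal rule with a power of the optimal error follows Feder and Merhav (2002).

The difficulty is that a wrong word $s$, paired with wrong pmfs $q$, might explain the data as well as the truth does. The mle never faces this competition. Moreover, there are polynomially many choices of $q$, while $e(p)$ may tend to zero very slowly. We exchange the roles: we generate the data from $(s,q)$ and ask how often an estimator that believes in $p$ finds another word that fits equally well. There are three cases.

- If $q$ is very close to $p$, that estimator returns $s$.
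- If $q$ is farther away and the word found is close to $s$, the word inherits the empirical pmfs of $s$, so $p$ fits it badly.
- If the word is far from $s$, Theorem 1 lets us find it without looking at a random fraction of the sites. Those sites form a test sample, which exposes the bad fit.

For fixed $p$, the last two arguments both reach distances of order $\sqrt N$, one from below and one from above. This is why no case is left over.

Theorem 2 says nothing when $e(p)$ is, for instance, $1/2$. The next result covers that range.

**Theorem 3** *Suppose also that no word of $\mathcal C$ is a mirror of another, that $h\ge1/K$, and that $p_a(y)\ge1/K$ for all $a,y$. If $0<\varepsilon\le1$ and $\lambda=\varepsilon\rho\ge2$, then*

$$e(p)\le\mathbb P(\tilde t\ne T)\le e(p^\varepsilon)+C\,\frac{(\log\lambda)^{3/2}}{\lambda}. \tag{5}$$

Asymptotically, not knowing $p$ thus costs no more than any increase $\varepsilon\gg N^{-1/2}$ in the clutter level.

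Because (5) holds uniformly over haystacks, we can let the alphabet grow. Write $\chi^2(\mu,\nu)=\int(d\mu/d\nu-1)^2d\nu$, which is infinite unless $\mu\ll\nu$.

**Theorem 4** *Let $r=2$, and let the observations take values in $\mathbb R^m$, without assuming (A2). For every haystack whose words have exactly $N\le n/3$ ones there is a randomized estimator $t^*$, not depending on $p$, with the following property. For all distributions $p_0\ne p_1$ with $\chi^2(p_1,p_0)<\infty$ and all $\varepsilon\in(0,1)$,*

$$\mathbb P(t^*\ne T)\le2e(p^\varepsilon)+N^{-1/4}\qquad\text{for }N\ge N_0(p,\varepsilon), \tag{6}$$

*where $N_0$ does not depend on the haystack.*

The estimator $t^*$ is the plug-in estimator applied to a slowly refined histogram. No parametric form or smoothness is assumed.

## 4 Examples

**Roads.** Let the words be the paths from the root to the leaves of a regular tree of depth $N\ge2$, with the edges as sites. This is the model of Yuille and Coughlan (2000). The last edge is always in doubt, so $e(p)$ does not tend to zero and the relevant result is Theorem 3. For fixed positive pmfs and fixed $\varepsilon>0$, the plug-in estimator finds the entire road with probability at least $1-e(p^\varepsilon)-o(1)$. The same holds for any family of roads of length $N$ in an image with $n\ge3N$ pixels.

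**Communities.** In a planted partition or hidden community model, the sites are the pairs of vertices of a graph and the letters are edge types. Condition (A2) allows edge probabilities that tend to zero at a common rate. Hence every exact recovery theorem for such a model satisfying (A1)–(A3) remains true with unknown parameters, in the sense of Corollary 1.

**Reed–Muller codes.** Abbe and Sandon (2023) proved that the block error of maximum likelihood tends to zero for Reed–Muller codes of growing length $n$ on a binary-input symmetric channel, provided the upper limit of the rates is below capacity.

For order at least one, the coordinates of a random codeword are pairwise independent fair bits. By Chebyshev's inequality, all but a fraction $9/n$ of the codewords have weight in $[n/3,2n/3]$. These codewords form a haystack, with $N=n$, that is invariant under complementation. By Corollary 1, maximum mutual information over this set recovers the codeword up to complement, which costs one message bit. So Reed–Muller codes achieve capacity on all such channels with finitely many outputs and positive transition probabilities, using a single decoder and no training symbols.

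**Limits of Theorem 2.** One cannot take $c=1$. Li et al. (2014, Example 1) show that, already for three disjoint sequences, no estimator that ignores $p$ attains the error exponent of the mle for all $p$.

Condition (A2) cannot be dropped. Let $\mathcal C$ consist of all binary words of weight in $[n/3,2n/3]$, and let $X_v=(T_v,\xi_v)$, where the $\xi_v$ are independent fair bits. Then $e(p)=0$. But $(T,\xi)$ is within $o(1)$ in total variation of a pair of independent uniform words. So $\xi$ is a rival with probability at least $1/2-o(1)$.

Nor can (A3) be dropped. Take binary words $w_1,w_2,w_3$ that jointly display each of the eight patterns equally often. Use pairs of bits as labels, and let $\mathcal C=\{(w_1,w_2),(w_2,w_3),(w_3,w_1)\}$. Let $X_v$ be the first bit of $T_v$, flipped with probability $1/3$. Then $e(p)\to0$. Yet when $T=(w_1,w_2)$, symmetry makes $(w_3,w_1)$ a rival with probability at least $1/2$.

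## 5 Conclusions

The coincidence of thresholds that Jedynak and Karakos found for disjoint sequences holds for every haystack satisfying (A1)–(A3), up to the names of the labels. A proof of exact recovery with known distributions is therefore also a proof with unknown ones.

We have not optimized the exponent $c$, and we do not know whether the shift $\varepsilon$ in Theorem 3 can be removed. Our arguments use a uniform target and independent noise, so they do not address the extension to Markov chains that Jedynak and Karakos conjectured.

## 6 Proofs

By (A2) the $p_a$ have a common support, and we discard the other letters. We use $H$ also for nonnegative vectors that are not normalized, and we put $\|g\|_\mu=\|g\sqrt\mu\|_2$. With $H=H(\mu,\nu)$, the triangle and Cauchy–Schwarz inequalities give

$$\|g\|_\nu\le\|g\|_\mu+H\max|g|,\qquad \Big|\sum g\,(\nu-\mu)\Big|\le H\,(\|g\|_\mu+\|g\|_\nu). \tag{7}$$

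For pmfs we have the standard bounds

$$H^2\le D(\mu,\nu)\le\chi^2(\mu,\nu),\qquad \chi^2(\mu,\nu)\le(1+\sqrt\beta)^2H^2\ \text{ if }\mu\le\beta\nu. \tag{8}$$

If $Y$ is binomial with mean $m$, then Chernoff's bound and the inequality $y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$ give, as in Okamoto (1959),

$$\mathbb P\big(|\sqrt Y-\sqrt m|\ge u\big)\le2\exp(-u^2). \tag{9}$$

**Proof of Theorem 1:** The affinity $\sum\sqrt{p_ap_b}=1-H^2(p_a,p_b)/2$ is at least $K^{-1/2}$ by (A2). It is therefore at least $\exp(-Ch^2)$. Distinct words $s,t$ differ in at most $2N$ sites, so the error probabilities under $s$ and $t$ add up to at least

$$\sum_x\min(P_s,P_t)\ge\tfrac12\Big(\sum_x\sqrt{P_sP_t}\Big)^2\ge\tfrac12\exp(-C\rho^2).$$

Averaging over pairs gives the first inequality. The second holds because data from $p^\varepsilon$ can be simulated from data from $p$.

For the third, (8) gives $\chi^2(p_a^\varepsilon,p_a)=\varepsilon^2\chi^2(p_0,p_a)\le C\varepsilon^2h^2$, and this quantity vanishes for $a=0$. The likelihood ratio of the two laws of $(T,X)$ thus has second moment at most $\exp(C\varepsilon^2\rho^2)$. Apply Cauchy–Schwarz to the event that the mle for $p$ errs. ■

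The proofs of Theorems 2 and 3 use two auxiliary estimators, both of which know $p$.

The first, $S$, is a draw from the posterior $f_t(X)=P_t(X)/\sum_{s\in\mathcal C}P_s(X)$. Since $2\max_tf_t-1\le\sum_tf_t^2\le\max_tf_t$, we have the classical bounds (Cover and Hart, 1967)

$$e(p)\le\mathbb P(S\ne T)=1-\mathbb E\sum_tf_t(X)^2\le2e(p). \tag{10}$$

As a function of one coordinate $x_v$, with the others fixed,

$$f_t(x)\ \propto\ \frac{p_{t_v}(x_v)}{\bar p(x_v)}\in[1/K,K], \tag{11}$$

where $\bar p$ is a convex combination of the $p_a$ determined by the other coordinates. This is the privacy property of the exponential mechanism of McSherry and Talwar (2007). The idea that it limits overfitting, which we use in Lemma 4, comes from Dwork et al. (2015).

For the second estimator, fix $\varepsilon\in(0,1]$. Independently of everything else, put each site in a set $U$ with probability $\varepsilon$. Form $X^\varepsilon$ by replacing the observations in $U$ with fresh draws from $p_0$. Let $S'$ be the mle for $p^\varepsilon$ applied to $X^\varepsilon$. Then $\mathbb P(S'\ne T)=e(p^\varepsilon)$.

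For $s\in\mathcal C$ and an $r$-tuple $q$ of pmfs, put

$$Q_s(x)=\prod_vq_{s_v}(x_v),\qquad R(s,q)^2=\sum_vH^2(q_{s_v},p_{s_v}).$$

We write $\mathbb P_{s,q}$ and $\mathbb E_{s,q}$ when $X$ has law $Q_s$, while $S$ and $S'$ are still computed from $X$ as above, using $p$.

**Lemma 1** *If $s,t\in\mathcal C$ and $s$ is not a mirror of $t$, then for every $q$,*

$$\Delta:=\sum_vH^2(q_{s_v},p_{t_v})\ge c\,\big(R(s,q)^2+h^2d(s,t)\big).$$

**Proof of Lemma 1:** Write $d=d(s,t)$. For each label $b$, let $\phi(b)$ be a label $a$ minimizing $H(q_b,p_a)$. By (A3), $H(q_b,p_a)\ge h/(2K)$ for $a\ne\phi(b)$. Hence $\Delta\ge mh^2/(4K^2)$, where $m$ counts the sites with $t_v\ne\phi(s_v)$.

If $\phi$ is the identity, then $m=d$. If $\phi$ is another permutation, then $m>N/(4K)$, because $s$ is not a mirror of $t$. If $\phi$ is not onto, then $m\ge N/K$ by (A1). Since $d\le2N$, we get $\Delta\ge ch^2d$ in every case. The triangle inequality $R(s,q)\le\sqrt\Delta+h\sqrt d$ completes the proof. ■

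Next we discretize the empirical pmfs. Counting grid points locally, as in Le Cam (1973), avoids a factor polynomial in $n$.

**Lemma 2** *For each $s\in\mathcal C$ there is a map $x\mapsto q(s,x)$, with finite range $\mathcal Q_s$, such that for $q=q(s,x)$,*

$$\sum_vH^2(\hat p^s_{s_v},q_{s_v})\le\log\frac{\hat L(s)}{Q_s(x)}\le C. \tag{12}$$

*For every $u\geq 0$, at most $C(1+u)^{rk}$ elements $q\in\mathcal Q_s$ satisfy $R(s,q)\le u$.*

**Proof of Lemma 2:** Suppose that $s$ uses the label $b$ exactly $m$ times, and let $\mu=\hat p^s_b$. Put $z(y)=\lceil\sqrt{m\mu(y)}\,\rceil$ and $q_b=z^2/\|z\|_2^2$. Then $\|z-\sqrt{m\mu}\|_2\le\sqrt k$, and so $\|z-\sqrt{mq_b}\|_2\le\sqrt k$. It follows that $mH^2(\mu,q_b)\le4k$ and $\mu\le(1+\sqrt k)^2q_b$. By (8), $mH^2(\mu,q_b)\le mD(\mu,q_b)\le C$. Summing over $b$ gives (12).

If $R(s,q)\le u$, the integer vector $z$ lies within $u+\sqrt k$ of $\sqrt{mp_b}$. This leaves at most $C(1+u)^k$ choices for each label. ■

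The next three lemmas treat the three cases described in Section 3. In each, $s$ and $q$ are fixed and $R=R(s,q)$.

**Lemma 3** $\ \mathbb P_{s,q}(S\ne s)\le\exp(CR^2)\sqrt{\mathbb P(S\ne s\mid T=s)}$.

**Proof of Lemma 3:** Let $g$ be a positive function of one letter with $\max g\le K^2\min g$. Let $m$ and $\sigma^2$ be its mean and variance under a pmf $\mu$. Applying (7) to $g-m$, and then Cauchy–Schwarz, gives for any pmf $\nu$

$$E_\nu g\le m(1+K^2H^2)+2H\sigma\le\exp(CH^2)\sqrt{m^2+\sigma^2}=\exp(CH^2)\,\|g\|_\mu, \tag{13}$$

where $H=H(\mu,\nu)$.

Now take $g=1-f_s=\sum_{t\ne s}f_t$. By (11), changing one coordinate changes $g$ by a factor of at most $K^2$. Taking the $L^2$ norm in one coordinate preserves this property in the others. We may therefore apply (13) at each site in turn, with $\mu=p_{s_v}$ and $\nu=q_{s_v}$. This gives $E_{Q_s}g\le\exp(CR^2)(E_{P_s}g^2)^{1/2}$. Finally, $g^2\le g$. ■

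**Lemma 4** *There is $\gamma\in(0,1]$, depending only on $r,k,K$, such that if $R\le\rho$, then*

$$\mathbb E_{s,q}\Big[\frac{P_S(X)}{\hat L(S)};\ h^2d(s,S)\le\gamma\rho R\Big]\le\exp(-R^2/64).$$

**Proof of Lemma 4:** Put

$$u_a=\frac{p_a-q_a}{p_a+q_a}\in[-1,1],\qquad \delta_a=\sum_y\frac{(p_a(y)-q_a(y))^2}{p_a(y)+q_a(y)}.$$

Then $H^2(p_a,q_a)\le\delta_a\le2H^2(p_a,q_a)$. Also $E_{p_a}u_a=-E_{q_a}u_a=\delta_a/2$, and both second moments of $u_a$ are at most $\delta_a$.

Using the pmfs $(p_a+q_a)/2$ in (3) shows that $P_S(X)/\hat L(S)\le\prod_v(1+u_{S_v}(X_v))$. The ratio is also at most 1. Hence it is at most $\exp((Y+Z)/8)$, where

$$Y=\sum_vu_{s_v}(X_v),\qquad Z=\sum_{v:\,S_v\ne s_v}(u_{S_v}-u_{s_v})(X_v).$$

By independence and the inequality $\exp z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E_{s,q}\exp(Y/4)\le\exp(-R^2/16). \tag{14}$$

We turn to $Z$. Let $\eta=R/\sqrt N\le h$. By (A1), $H(p_a,q_a)\le\sqrt K\eta$ for every $a$. Condition on $S=t$ and on all observations except $X_v$, and write $b=s_v$. By (11), the conditional pmf $\nu$ of $X_v$ is proportional to $wq_b$, where $w=p_{t_v}/\bar p\in[1/K,K]$.

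Convexity of $H^2$ gives $H(p_b,\bar p)\le h$. Therefore

$$\|\sqrt{wq_b}-\sqrt{p_{t_v}}\|_2\le\sqrt K\,H(q_b,\bar p)\le Ch.$$

Normalizing a vector at most doubles its distance to a unit vector, so $H(\nu,p_a)\le Ch$ for every $a$. Moreover $\nu\le K^2q_b$. Thus (7) and (A2) give, for every $a$,

$$\|u_a\|_\nu\le K\big(\|u_a\|_{p_b}+H(p_b,q_b)\big)\le C\eta,$$

$$|E_\nu u_a|\le\delta_a/2+H(\nu,p_a)\big(\|u_a\|_{p_a}+\|u_a\|_\nu\big)\le Ch\eta .$$

Consequently $E_\nu\exp((u_{t_v}-u_b)/4)\le\exp(Ch\eta)$.

By averaging, the same bound holds given $S=t$ and any subset of the other observations. Integrating the terms of $Z$ one at a time yields

$$\mathbb E_{s,q}[\exp(Z/4)\mid S=t]\le\exp\big(Ch\eta\,d(s,t)\big).$$

If $h^2d(s,t)\le\gamma\rho R$, the exponent is at most $C\gamma R^2$. Choose $\gamma$ so that $C\gamma\le1/32$. The lemma now follows from (14) and Cauchy–Schwarz. ■

For $q\in\mathcal Q_s$, let $\mathcal E$ be the event that $S=S'$, $q(s,X)=q$, and $s$ is a rival of $S$. Put $W=P_S(X)/\hat L(s)$. On $\mathcal E$,

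$$W\le P_S(X)/\hat L(S)\le1. \tag{15}$$

**Lemma 5** *For every $B>0$,*

$$\mathbb E_{s,q}\big[W;\ \mathcal E,\ R^2+h^2d(s,S)\ge B\big]\le C\exp(-c\varepsilon B).$$

**Proof of Lemma 5:** Let $n_{ab}$ count the sites with $S_v=a$ and $s_v=b$, and let $n_{aby}$ count those that also have $X_v=y$. Let $m_{ab}$ and $m_{aby}$ be the same counts within $U$. Define $m'_{ab}$ and $m'_{aby}$ likewise, with $S'$ in place of $S$.

Given $(X,S)$, the counts $m_{ab}$ and $m_{aby}$ are binomial with means $\varepsilon n_{ab}$ and $\varepsilon n_{aby}$. Given $(U,X^\varepsilon)$, the word $S'$ is fixed, and the original observations in $U$ are still independent with pmfs $q_{s_v}$. So $m'_{aby}$ is then binomial with mean $m'_{ab}q_b(y)$.

Apply (9) to all these variables, with $u$ to be chosen. The counts $m$ and $m'$ coincide when $S=S'$. Hence, outside an event of probability at most $C\exp(-u^2)$, the event $\mathcal E$ implies

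$$\big|\sqrt{n_{aby}}-\sqrt{n_{ab}\,q_b(y)}\big|\le3u/\sqrt\varepsilon\qquad\text{for all }a,b,y. \tag{16}$$

Assume from now on that $\mathcal E$ and (16) hold, and that $R^2+h^2d(s,S)\ge B$. Define four vectors indexed by $(a,b,y)$:

$$\nu=n_{aby},\qquad \mu=n_{ab}\,\hat p^s_b(y),\qquad \pi=n_{ab}\,p_a(y),\qquad \ell=\log\frac{p_b(y)}{p_a(y)}.$$

Put $\Gamma=H(\nu,\mu)$ and $\Delta=H^2(\mu,\pi)$. By (12) and (16), $\Gamma^2\le C(1+u^2/\varepsilon)$. Lemma 1 applied to $\hat p^s$, together with (12), gives

$$h^2d(s,S)\le C\Delta,\qquad \Delta\ge cB-C.$$

Write $\log(\hat p^s_b/p_a)=\log(\hat p^s_b/p_b)+\ell$. The first term does not depend on $a$, and $\nu$ and $\mu$ have the same sums over $a$. Therefore

$$-\log W=\sum_{a,b,y}n_{aby}\log\frac{\hat p^s_b(y)}{p_a(y)}=\sum_{a,b}n_{ab}D(\hat p^s_b,p_a)+\sum\ell\,(\nu-\mu). \tag{17}$$

The first sum on the right is at least $\Delta$, by (8).

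For the second sum, note that $|\log z|\le C|\sqrt z-1|$ on $[1/K,K]$ and that $\ell=0$ when $a=b$. Hence $\|\ell\|_\pi^2\le Ch^2d(s,S)\le C\Delta$. Since $|\ell|\le\log K$, (7) gives $\|\ell\|_\mu\le C\sqrt\Delta$, and then

$$\Big|\sum\ell\,(\nu-\mu)\Big|\le C\Gamma(\sqrt\Delta+\Gamma)\le\Delta/2+C\Gamma^2 .$$

We conclude that $-\log W\ge cB-C(1+u^2/\varepsilon)$. Taking $u^2$ to be a sufficiently small constant times $\varepsilon B$ gives $W\le C\exp(-cB)$. On the exceptional event we use $W\le1$. ■

We now return to the true model. Write $R_s=R(s,q(s,X))$ and $G=\{S=S'=T\}$.

**Lemma 6** *If $1\le j\le\varepsilon\rho$ and $B>0$, then*

$$\mathbb P(G,\ T\text{ has a rival }s\text{ with }R_s>j)\le C\exp(-cj^2), \tag{18}$$

$$\mathbb P(G,\ T\text{ has a rival }s\text{ with }R_s\le j)\le C\exp(Cj^2)\sqrt{e(p)}, \tag{19}$$

$$\mathbb P(G,\ T\text{ has a rival }s\text{ with }R_s\le j,\ h^2d(s,T)\ge B)\le Cj^{rk}\exp(-c\varepsilon B). \tag{20}$$

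**Proof of Lemma 6:** The pair $(T,X)$ equals $(t,x)$ with probability $P_t(x)/M$. When $q(s,x)=q$, (12) gives

$$P_t(x)\le C\,Q_s(x)\,P_t(x)/\hat L(s).$$

The law of $(S,S')$ given the data is the same under $\mathbb P$ and $\mathbb P_{s,q}$, and does not depend on $T$. For any condition $\Phi$, a union bound over $s$ and $q$, followed by summation over $t$ and $x$, therefore gives

$$\mathbb P\big(G,\ T\text{ has a rival }s\text{ with }\Phi(s,q(s,X),T)\big)\le\frac CM\sum_{s\in\mathcal C}\sum_{q\in\mathcal Q_s}\mathbb E_{s,q}\big[W;\ \mathcal E,\ \Phi(s,q,S)\big]. \tag{21}$$

To prove (18), fix $s$ and $q$ with $R=R(s,q)>j$. The part of the expectation where $R\le\rho$ and $h^2d(s,S)\le\gamma\rho R$ is at most $\exp(-R^2/64)$, by (15) and Lemma 4. On the remaining part, $R^2+h^2d(s,S)\ge\gamma\rho R$, and Lemma 5 gives the bound $C\exp(-c\varepsilon\rho R)$. Both bounds are at most $C\exp(-cjR)$. Since $jR\ge(j^2+R)/2$, the counting bound of Lemma 2 shows that their sum over $q$ is at most $C\exp(-cj^2)$.

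For (19), bound each expectation in (21) by $\mathbb P_{s,q}(S\ne s)$. There are at most $Cj^{rk}$ values of $q$ for each $s$. Apply Lemma 3, and then Jensen's inequality and (10) to the average over $s$.

For (20), use the same count with Lemma 5. ■

**Proof of Theorem 2:** Put $L=\log(1/e(p))$ and $j=\kappa\sqrt L$, where $\kappa$ is a small constant. By enlarging $C$ in (4), we may assume that $L\ge2\log4$ and $j\ge1$. Theorem 1 then gives $L\le C\rho^2$. So $\varepsilon=j/\rho$ is at most 1 if $\kappa$ is small enough.

By (10) and Theorem 1,

$$\mathbb P(G^c)\le2e(p)+\sqrt{e(p)}\exp(Cj^2).$$

Adding (18) and (19), we obtain

$$\tilde e(p)\le C\exp(-c\kappa^2L)+C\exp(C\kappa^2L-L/2).$$

The constants in this display do not depend on $\kappa$. Choosing $\kappa$ so that also $C\kappa^2\le1/4$ proves (4). ■

**Proof of Corollary 1:** Suppose that $T$ has no rival. Then $\tilde t$ is $T$ or a mirror of $T$, which proves the first claim. In either case, $d(\tau\tilde t,T)\le N/(4K)$ for some permutation $\tau$.

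By (A1), every nontrivial permutation changes at least $2N/K$ coordinates of $T$. So no word within distance $N/(2K)$ of $T$ is a mirror of $T$. Hence $T$ is the unique word of largest reward in $\mathcal C$ within distance $N/(4K)$ of $\tau\tilde t$. This proves the third claim.

If $\mathcal C$ is invariant, then $\tau\tilde t$ belongs to $\mathcal C$ and has the same reward as $\tilde t$. It must therefore equal $T$, which proves the second claim. ■

**Proof of Theorem 3:** The lower bound is the optimality of the mle. For the upper bound we may assume that $\lambda$ is large. Take

$$j=C_1\sqrt{\log\lambda}\le\lambda,\qquad B=C_2(\log\lambda)/\varepsilon .$$

Call a pair $(t,x)$ *good* if every rival $s$ of $t$ has $R_s\le j$ and $h^2d(s,t)<B$. For sufficiently large constants $C_1,C_2$, (18) and (20) give

$$\mathbb P\big(G,\ (T,X)\text{ not good}\big)\le C\lambda^{-2}.$$

Given $X$, the words $T,S,S'$ are independent, and the first two have law $f(X)$. The last probability thus equals $\mathbb E[f_{S'}(X)^2;\ (S',X)\text{ not good}]$. Since $\mathbb Ef_{S'}(X)=1-e(p^\varepsilon)$, Cauchy–Schwarz gives

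$$\mathbb E\big[f_{S'}(X);\ (S',X)\text{ good}\big]\ge1-e(p^\varepsilon)-C/\lambda. \tag{22}$$

Let $(t,x)$ be good, and suppose that $s=\tilde t(x)$ differs from $t$. Then $s$ is a rival of $t$. By (12) and (A1), $H(\hat p^s_a,p_a)\le Cj/\sqrt N$ for every $a$. This is small, because $\lambda\le\sqrt{2N}$. As $p_a(y)\ge1/K$, it follows that

$$|\log(\hat p^s_a(y)/p_a(y))|\le Cj/\sqrt N\qquad\text{for all }a,y.$$

By (3),

$$\prod_v\hat p^s_{s_v}(x_v)=\hat L(s)\ge\hat L(t)\ge\prod_v\hat p^s_{t_v}(x_v).$$

Cancel the factors where $s_v=t_v$. At most $K^2B$ sites remain, and at these we replace $\hat p^s$ by $p$. This gives

$$\frac{f_s(x)}{f_t(x)}=\frac{P_s(x)}{P_t(x)}\ge\exp\Big(-\frac{CjB}{\sqrt N}\Big)\ge1-C\frac{(\log\lambda)^{3/2}}\lambda .$$

The same bound is trivial if $s=t$. Take $t=S'$ and use (22), together with $\mathbb P(\tilde t=T)=\mathbb Ef_{\tilde t}(X)$, to obtain (5). ■

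The last proof uses the $\chi^2$ description of the "less noisy" order; see Makur and Polyanskiy (2018). We prove the form we need. For a pair $p=(p_0,p_1)$ of distributions, identified with their densities for a dominating measure, let

$$F_p(z)=\int\frac{(p_1-p_0)^2}{zp_1+(1-z)p_0}.$$

**Lemma 7** *If $F_{p'}\ge F_{p''}$ on $(0,1)$, then $e(p')\le2e(p'')$ for every binary haystack.*

**Proof of Lemma 7:** Allow each site to have its own pair of distributions, and let $p$ be the pair at site $v$. Let $\pi$ be the posterior of $T$ given the other sites, and put $z=\pi\{t:t_v=1\}$. If $z$ is 0 or 1, then $X_v$ does not change the posterior. Otherwise, the conditional expectation of $\sum_tf_t^2$ given the other sites is

$$\sum_t\pi(t)^2\int\frac{p_{t_v}^2}{zp_1+(1-z)p_0}=\sum_t\pi(t)^2\big(1+(t_v-z)^2F_p(z)\big).$$

Thus replacing $p''$ by $p'$, one site at a time, never decreases $\mathbb E\sum_tf_t^2$. The result follows from (10), which holds for any observation space. ■

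**Proof of Theorem 4:** Fix successively finer partitions $\Pi_k$ of $\mathbb R^m$ into $k$ nonempty Borel cells, which together generate the Borel sets. Replace each observation by its cell. Then, independently with probability $1/k$, replace that cell by a uniformly chosen one. The resulting pair of pmfs $p^{(k)}$ has all its entries at least $k^{-2}$.

Let $C_k\ge1$ be the constant of Theorem 3 for $r=2$ and $K=k^2$. Choose $k=k(N)\ge2$ tending to infinity so slowly that $k^2C_k\le\log N$ for large $N$. Let $t^*$ be the plug-in estimator on the processed data. This construction does not involve $p$.

Since $p_0\ne p_1$, some cell has different probabilities under the two. So $H(p_0^{(k)},p_1^{(k)})\ge k^{-2}$ for large $k$. Theorem 3, applied with $\varepsilon/2$, gives

$$\mathbb P(t^*\ne T)\le e\big((p^{(k)})^{\varepsilon/2}\big)+N^{-1/4} \tag{23}$$

once $N$ exceeds a bound depending only on $p$ and $\varepsilon$.

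Put $\alpha=1-\varepsilon$ and $\beta=1-\varepsilon/2$. Because $0<\chi^2(p_1,p_0)<\infty$, dominated convergence shows that $F_p$ is finite, positive and continuous on $[0,\beta]$. Completing the square gives

$$F_p(z)=\sup_\varphi\big\{2E_{p_1}\varphi-2E_{p_0}\varphi-zE_{p_1}\varphi^2-(1-z)E_{p_0}\varphi^2\big\}. \tag{24}$$

We may restrict the supremum to functions that are constant on the cells of some $\Pi_l$, since these are dense in $L^2(zp_1+(1-z)p_0)$.

By compactness, finitely many such functions suffice to make the expression in braces exceed $(\alpha/\beta)F_p(z)$ by a fixed positive amount, for every $z\in[0,\beta]$. Their first two moments under $p^{(k)}$ converge to those under $p$. Formula (24) also holds for $p^{(k)}$, so $F_{p^{(k)}}\ge(\alpha/\beta)F_p$ on $[0,\beta]$ for large $k$.

Finally,

$$\alpha zp_1+(1-\alpha z)p_0\ge(\alpha/\beta)\big(\beta zp_1+(1-\beta z)p_0\big),$$

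which gives $\beta F_p(\beta z)\ge\alpha F_p(\alpha z)$. For $z\in(0,1)$ and large $k$, we therefore have

$$F_{(p^{(k)})^{\varepsilon/2}}(z)=\beta^2F_{p^{(k)}}(\beta z)\ge\alpha\beta F_p(\beta z)\ge\alpha^2F_p(\alpha z)=F_{p^\varepsilon}(z).$$

Lemma 7 and (23) now give (6). ■
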